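# Nested rectangular submatrices with bounded coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $N\times r$ matrix of rank $r$ contains, for every $K$ between $r$ and $N$, a set of $K$ rows that expresses each other row with coefficients of squared length at most $r/(K+1-r)$. We ask whether these sets can be nested. We show that a single ordering of the rows attains the bound $4r/(K+1-r)$ for all $K$, and that rect_maxvol with restarts computes its first $K$ rows in $O(Nr^2\log(r+1)+NrK)$ arithmetic operations. For every $\tau>0$, this ordering reaches coefficient length $\tau$ within $r/\tau^2+O(r\log(2+1/\tau))$ rows, whereas a set chosen for one $\tau$ needs at most $r/\tau^2+r$. No choice of ordering removes the logarithm. For each large $T$ we construct a matrix with $r=O(T^4)$ on which every ordering needs $r/\tau^2+\Omega(r\log T)$ rows for some $\tau$ with $1/\tau^2\le T$.

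## 1. Introduction

Can the rows of a tall matrix be listed so that every initial part of the list is a good submatrix? Such a list is needed when the number of rows is not fixed in advance and a row that has been used cannot be taken back. This happens when experiments are performed one after another, or when a new user of a recommender system may stop answering at any moment.

For a fixed number of rows the answer is known. Mikhalev and Oseledets [1, Theorem 4.2], see also [2], proved that a dominant $K\times r$ submatrix $\widehat A$ of a full-rank matrix $A\in\mathbb C^{N\times r}$ gives coefficients $C=A\widehat A^\dagger$ with

$$\|C_i\|_2^2\le \frac{r}{K+1-r}\qquad\text{for every unselected row } i. \tag{1}$$

Dominant submatrices of different sizes need not be nested. The algorithm **rect_maxvol** of [1] does produce nested submatrices, but they need not be dominant, so (1) does not apply to them.

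We determine, up to constants, what nesting costs. After fixing notation (sections 2 and 3), we prove that one ordering satisfies (1) within a factor of 4 for all $K$. The same ordering reaches every coefficient length $\tau$ within

$$\frac r{\tau^2}+2r\ln\Big(1+\frac1{\tau^2}\Big)+6r \tag{2}$$

rows (section 4.1). We then show that, in a bound valid for all $r$, the middle term of (2) has the right order, however the ordering is chosen (section 4.2). In particular, (1) cannot always hold along a nested family. We compute the ordering by adding restarts to **rect_maxvol** (section 4.3), give three consequences (section 5) and compare with earlier work (section 6).

## 2. Coefficients and volume

Let $A\in\mathbb C^{N\times r}$ have rank $r$ and rows $A_1,\dots,A_N$. For a set $S$ of row indices, let $A_S$ be the corresponding submatrix and put

$$G_S=A_S^*A_S,\qquad \operatorname{vol}(S)=\sqrt{\det G_S}.$$

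A submatrix of rank $r$ is *dominant* if no exchange of one row increases its volume. If $A_S$ has rank $r$, the minimum norm coefficients $C=AA_S^\dagger$ satisfy $\|C_i\|_2^2=A_iG_S^{-1}A_i^*$. We study

$$\lambda(S)=\max_{i\notin S}\|C_i\|_2^2 .$$

We put $\lambda(S)=\infty$ if $A_S$ is rank deficient and $\lambda(S)=0$ if $S$ contains all rows, with $1/\infty=0$ and $1/0=\infty$. Enlarging $S$ cannot increase $\lambda(S)$. The following facts are standard.

**Lemma 2.1.** *Let $A_S$ have rank $r$.*

1. *Adding a row $i\notin S$ multiplies $\operatorname{vol}^2$ by $1+\|C_i\|_2^2$.*
2. *Adding any $n$ rows multiplies $\operatorname{vol}^2$ by at most $(1+n\lambda(S)/r)^r$.*
3. *Repeatedly delete the selected row with the smallest current $\|C_i\|_2$, until $r$ rows remain. The remaining set $S'$ satisfies $\operatorname{vol}^2(S')\ge \operatorname{vol}^2(S)/\binom{|S|}{r}$.*

*Proof.* We have $\det(G_S\pm A_i^*A_i)=(1\pm\|C_i\|_2^2)\det G_S$, which gives the first statement. If $G'$ is the Gram matrix after adding $n$ rows, then $\operatorname{trace}(G_S^{-1}G')\le r+n\lambda(S)$. The second statement follows from the inequality between the arithmetic and geometric means of the eigenvalues.

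Finally, $\sum_{i\in S}\|C_i\|_2^2=r$. So a deletion from $k$ rows retains at least the fraction $(k-r)/k$ of $\operatorname{vol}^2$. The product of these fractions over $k=r+1,\dots,|S|$ is $1/\binom{|S|}r$. ∎

## 3. Nested submatrices

For an ordering of the rows, let $S_K$ be the set of the first $K$ rows and let $\lambda_K=\lambda(S_K)$. The sequence $\lambda_K$ is nonincreasing.

**Definition 1 (Greedy ordering).** An ordering is *greedy* if $A_{S_r}$ is nonsingular and, for each $r\le K<N$, the row in position $K+1$ attains the maximum in $\lambda(S_K)$.

The **rect_maxvol** algorithm builds a greedy ordering from a square submatrix supplied by **maxvol** [3].

The bound (1) can be rewritten as $K-r/\lambda(S)\le r-1$, and it is sharp for every $K$. Indeed, let $A$ consist of $r$ columns of the unitary Fourier matrix of order $N=K+1$. Whichever row is left out, $\lambda(S)=(r/N)/(1-r/N)=r/(K+1-r)$. This suggests measuring an ordering by the number of rows it uses beyond $r/\lambda_K$.

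**Definition 2 (Excess).** For $T\ge1$, let

$$\mathcal E(T)=\sup_{N,\,r,\,A}\ \min_{\text{orderings}}\ \max_{r\le K\le \min(N,\,rT)}\ \frac{K-r/\lambda_K}{r}.$$

If the sets could be chosen separately for each $K$, this quantity would be at most 1.

A dominant starting submatrix does not make a greedy ordering good. Let $A=\begin{bmatrix}I\\ H\end{bmatrix}$, where $H$ is a Hadamard matrix of order $r$. The identity block is dominant. The rows of $H$ are orthogonal, so starting from this block gives $\lambda_K=r$ for all $r\le K\le 2r-1$. At $K=2r-1$ this exceeds (1) by a factor of $r$. We therefore need a stronger condition on the start.

**Definition 3 (Regular ordering).** A greedy ordering is *regular* if $\lambda_K\le 4r/(K+1-r)$ for all $r\le K<\min(N,11r)$.

## 4. Main result

We show that regular orderings exist and are good at every size (section 4.1), that their excess has the smallest possible order (section 4.2), and that they can be computed quickly (section 4.3).

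### 4.1. Upper bound for all sizes

The first lemma turns a failure of regularity into a square submatrix of larger volume.

**Lemma 4.1.** *Let an ordering be greedy, let $r\le K<N$ and let $s=K+1-r\le10r$. If $\lambda_K>4r/s$, then the deletions of Lemma 2.1, applied to $S_{K+1}$, give a set $S'$ of $r$ rows with*

$$\operatorname{vol}^2(S')\ge e^{s/1000}\operatorname{vol}^2(S_r).$$

*Proof.* Put $\beta=s/r$. By Lemma 2.1 and monotonicity,

$$\frac{\operatorname{vol}^2(S_{K+1})}{\operatorname{vol}^2(S_r)}=\prod_{k=r}^{K}(1+\lambda_k)\ge\Big(1+\frac4\beta\Big)^s .$$

The binomial theorem gives

$$\binom{r+s}{r}\le\frac{(r+s)^{r+s}}{r^rs^s}=(1+\beta)^r\Big(1+\frac1\beta\Big)^s .$$

Therefore $\operatorname{vol}^2(S')/\operatorname{vol}^2(S_r)\ge e^{rg(\beta)}$, where

$$g(\beta)=\beta\ln(\beta+4)-(\beta+1)\ln(\beta+1).$$

It remains to check that $g(\beta)\ge\beta/1000$ on $[0,10]$. We have

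$$g'(\beta)=\ln\frac{\beta+4}{\beta+1}-\frac4{\beta+4},\qquad g''(\beta)=\frac{\beta-8}{(\beta+1)(\beta+4)^2}.$$

On $[8,\infty)$ the derivative increases to zero, so $g$ decreases there. Since $g(10)=10\ln14-11\ln11>0.013$, the inequality holds on $[8,10]$. On $[0,8]$ it follows from concavity and $g(0)=0$. ∎

The second lemma says that $r$ greedy steps increase $1/\lambda_K$ by one on average, up to a total loss that is logarithmic.

**Lemma 4.2.** *Let an ordering be greedy and let $r\le a\le K$. Suppose that $\lambda_a\le\Lambda$ and $\lambda_K>0$, and put $y=1/\lambda_K$. Then*

$$\frac{K+1-a}{r}\le 2+y-\frac1\Lambda+\ln(1+2y)+\ln(\Lambda y).$$

*Proof.* Let $J=\lfloor (K-a)/r\rfloor$, so that the left side is at most $J+1$. Since $y\ge1/\Lambda$, the case $J=0$ is clear.

Let $J\ge1$, put $b=a+Jr$, and define $X_j=\lambda_{b-jr}$ for $0\le j\le J$. Each of the $r$ additions leading from size $b-(i+1)r$ to size $b-ir$ multiplies $\operatorname{vol}^2$ by at least $1+X_i$. By Lemma 2.1, the passage from size $b-jr$ to size $b$ multiplies it by at most $(1+jX_j)^r$. Taking $r$-th roots, we get

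$$P_j:=\prod_{i=0}^{j-1}(1+X_i)\le 1+jX_j,\qquad 1\le j\le J. \tag{3}$$

Define $\xi_1=\lambda_K$ and $\xi_{j+1}=\xi_j+\frac{j}{j+1}\xi_j^2$. This recursion is equivalent to

$$1+(j+1)\xi_{j+1}=(1+j\xi_j)(1+\xi_j).$$

We have $P_1\ge1+\xi_1$. If $P_j\ge1+j\xi_j$, then (3) gives $X_j\ge\xi_j$, and hence $P_j(1+X_j)\ge1+(j+1)\xi_{j+1}$. By induction, $\xi_J\le X_J\le\Lambda$.

Put $d_j=1/\xi_j-1/\xi_{j+1}$. The recursion gives $d_j=1/(1+1/j+\xi_j)$, so

$$J-1=\sum_{j<J}d_j+\sum_{j<J}\xi_jd_j+\sum_{j<J}\frac{d_j}j .$$

The first sum equals $y-1/\xi_J\le y-1/\Lambda$. In the second sum, $\xi_jd_j=1-\xi_j/\xi_{j+1}\le\ln(\xi_{j+1}/\xi_j)$, so it is at most $\ln(\Lambda y)$.

For the third sum, put $u_j=\frac12+d_1+\dots+d_j$. Since $d_1\le\frac12$ and all $d_i\le1$, we have $u_j\le j$. Hence $d_j/j\le 1-u_{j-1}/u_j\le\ln(u_j/u_{j-1})$, and the third sum is at most $\ln(1+2y)$. Adding the three estimates proves the lemma. ∎

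**Theorem 4.3 (Upper bound).** *Let $A\in\mathbb C^{N\times r}$ have rank $r$. Every greedy ordering that starts from an $r\times r$ submatrix of maximal volume is regular. Every regular ordering satisfies, for all $r\le K\le N$,*

$$\lambda_K\le\frac{4r}{K+1-r} \tag{4}$$

*and*

$$K+1\le \frac r{\lambda_K}+2r\ln\Big(1+\frac1{\lambda_K}\Big)+6r. \tag{5}$$

*Proof.* The first statement follows from Lemma 4.1.

Let the ordering be regular. Both bounds are clear if $\lambda_K=0$ or $K<3r-1$. Otherwise regularity gives $\lambda_{3r-1}\le2$. Lemma 4.2 with $a=3r-1$ and $\Lambda=2$ then yields

$$\beta:=\frac{K+1-r}{r}\le f(y):=\frac72+y+\ln\big(2y(1+2y)\big),\qquad y=\frac1{\lambda_K}.$$

Since $2y(1+2y)\le4(1+y)^2$ and $\frac92+\ln4<6$, this proves (5).

For $\beta\le10$, the bound (4) is part of Definition 3. Let $\beta>10$. The function $f$ is increasing and $f(5/2)=6+\ln30<10$, so $y>5/2$. On $[5/2,\infty)$ we have $f'<4$, and therefore $f(y)\le4y$. So $\beta\le4y$, which is (4). ∎

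To obtain (2), apply (5) to the last $K\ge r$ with $\lambda_K>\tau^2$. If there is no such $K$, then $r$ rows suffice.

### 4.2. Lower bound for all orderings

We build a matrix with two kinds of rows. Rows of the first kind have unit length, but each leaves an off-diagonal entry in the Gram matrix. Rows of the second kind are slightly shorter. They get large coefficients if too much off-diagonal mass accumulates, and they are the only rows that can cancel it. As a result, every doubling of $K$ forces a new batch of short rows into the submatrix. A nested family has to keep all these batches, and each one lowers the trace of the Gram matrix by a constant times $r$.

Fix an integer $L\ge1$ and put

$$h=8^{-L},\qquad \varepsilon=\frac h{64},\qquad T=32^L,\qquad D=\frac L{4096}-1 .$$

The numbers $t=2^j16^L$ with $0\le j\le L$ are called *checkpoints*. The last checkpoint is $T$, and every checkpoint satisfies

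$$ht\ge2^L,\qquad D\le\varepsilon t,\qquad 2h^2TL\le1 . \tag{6}$$

Let $q\ge T^2$ be a prime. Let $\Gamma$ be the incidence graph of the $q^2$ points and the $q^2$ non-vertical lines of the plane $\mathbb F_q^2$. It has $r=2q^2$ vertices, all of degree $q$, and no cycles of length 3 or 4. We index the coordinate vectors $e_a\in\mathbb R^r$ by the vertices, and in this subsection we write rows as column vectors.

**Definition 4 (Edge and star rows).** The matrix $A^{(L,q)}$ contains $rT+1$ copies of each of the following vectors.

1. The *edge rows* are $(e_a+e_b)/\sqrt2$, for all edges $ab$ of $\Gamma$.
2. The *star rows with centre $a$*, for each vertex $a$, are $\sqrt{1-\varepsilon}\,w$, where
$$w=\frac{e_a\pm h\sum_{b\in B}e_b}{\sqrt{1+h^2|B|}} \tag{7}$$
and $B$ is any set of neighbours of $a$, possibly empty.

The star rows with $B=\emptyset$ show that this matrix has rank $r$. The absence of short cycles has two consequences for the Gram matrix $G$ of any set of rows.

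- **(G1)** Let $ab$ be an edge. Each copy of its edge row contributes $1/2$ to $G_{ab}$. Each star row with centre $a$ or $b$ contributes at most $h$ in modulus. No other row contributes.
- **(G2)** Let $b\ne b'$ be neighbours of $a$. Only star rows with centre $a$ contribute to $G_{bb'}$, each at most $h^2$ in modulus.

We first describe a single good submatrix.

**Lemma 4.4.** *Let $t$ be a checkpoint and let $S$ be a set of $rt$ rows of $A^{(L,q)}$ with $\lambda(S)\le1/(t-D)$. Put $G=G_S$ and $z_a=G_{aa}-(1-2\varepsilon)t$. Then:*

1. *the number $m$ of star rows in $S$ is at most $Lr/(64h)$;*
2. *all $z_a$ are nonnegative, and $\sum_a z_a\le2\varepsilon rt$;*
3. *if $H$ is a subgraph of $\Gamma$ with degrees at most $\Delta\le2T$, then*
$$\Big|\sum_{ab\in H}G_{ab}\Big|\le\frac r{64}\Big(t+\frac\Delta4\Big),$$
*where each edge is counted once.*

*Proof.* Every vector $v$ of Definition 4 has an unselected copy, so $v^TG^{-1}v\le1/(t-D)$. The Cauchy–Schwarz inequality $\|v\|_2^4\le(v^TGv)(v^TG^{-1}v)$ gives

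$$v^TGv\ge(t-D)\|v\|_2^4 . \tag{8}$$

Let $W$ be the adjacency matrix of $\Gamma$. Summing (8) over the $qr/2$ distinct edge rows, we get

$$q\operatorname{trace}G+\operatorname{trace}(WG)\ge qr(t-D).$$

Each row $v$ is supported on a vertex $a$ and its neighbours, and these neighbours are pairwise non-adjacent. Hence $v^TWv=2v_a\sum_{b\sim a}v_b\le\sqrt q\,\|v\|_2^2\le\sqrt q$. It follows that $\operatorname{trace}(WG)\le rt\sqrt q\le qr$. Since $\operatorname{trace}G=rt-\varepsilon m$, we obtain $\varepsilon m\le(D+1)r$, which is the first statement.

For a vector $w$ of the form (7), the inequalities (8) and (6) give

$$w^TGw\ge(t-D)(1-\varepsilon)\ge(1-2\varepsilon)t. \tag{9}$$

Taking $B=\emptyset$ shows that $z_a\ge0$. Together with $\operatorname{trace}G\le rt$, this proves the second statement.

Now let $B_a$ be the set of neighbours of $a$ in $H$, and let $m_a$ be the number of star rows in $S$ with centre $a$. We apply (9) with $B=B_a$ and both signs, and multiply by $1+h^2|B_a|$. Using (G2), we get

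$$2h\Big|\sum_{b\in B_a}G_{ab}\Big|\le z_a+h^2\sum_{b\in B_a}z_b+h^2\sum_{\substack{b,b'\in B_a\\ b\ne b'}}G_{bb'}\le z_a+h^2\sum_{b\in B_a}z_b+h^4\Delta^2m_a .$$

Summation over $a$ counts each edge of $H$ twice, so

$$4h\Big|\sum_{ab\in H}G_{ab}\Big|\le(1+h^2\Delta)\,2\varepsilon rt+h^4\Delta^2m .$$

By (6), $h^2\Delta L\le1$. So the first term on the right is at most $4h\cdot rt/64$. By the first statement, the second term is at most $hr\Delta/64$. Dividing by $4h$ gives the third statement. ∎

**Theorem 4.5 (Lower bound).** *Let $L\ge1$ be an integer, let $q\ge2^{10L}$ be a prime and let $r=2q^2$. For every ordering of the rows of the real matrix $A^{(L,q)}$ there is a size $K$ with $r\le K\le32^Lr$ and*

$$K-\frac r{\lambda_K}>\Big(\frac L{4096}-1\Big)r .$$

*Proof.* Suppose not. Then $\lambda_{rt}\le1/(t-D)$ at every checkpoint, and Lemma 4.4 applies to all the sets $S_{rt}$. The last of them contains at most $Lr/(64h)$ star rows. Since the sets are nested, there are consecutive checkpoints $t$ and $2t$ such that $S_{2rt}\setminus S_{rt}$ contains at most $r/(64h)$ star rows. We call the $rt$ rows of this difference *new*. By (6), at least $\frac78rt$ of them are edge rows.

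Let $G$ and $G'$ be the Gram matrices of $S_{rt}$ and $S_{2rt}$, and put $z'_a=G'_{aa}-(1-2\varepsilon)2t$. By Lemma 4.4, $z'_a\ge0$ and $\sum_az'_a\le4\varepsilon rt$. The same lemma gives $G_{aa}\ge(1-2\varepsilon)t$, so the number of new edge rows at a vertex $a$ is at most

$$2(G'_{aa}-G_{aa})\le2(t+z'_a). \tag{10}$$

Call a vertex $a$ *bad* if $z'_a>t$, or if it is the centre of more than $1/(8h)$ new star rows. There are at most $4\varepsilon r+r/8$ bad vertices. By (10), the number of new edge rows with a bad endpoint is at most

$$2t\Big(4\varepsilon r+\frac r8\Big)+8\varepsilon rt=\Big(\frac14+16\varepsilon\Big)rt\le\frac38rt .$$

So at least $rt/2$ new edge rows have no bad endpoint. Let $H$ be the subgraph formed by their edges, and let $n_{ab}\ge1$ be the number of new copies of the edge row of $ab\in H$. By (G1),

$$G'_{ab}-G_{ab}\ge\frac{n_{ab}}2-2h\cdot\frac1{8h}\ge\frac{n_{ab}}4 .$$

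Summing over the edges of $H$ gives

$$\sum_{ab\in H}(G'_{ab}-G_{ab})\ge\frac{rt}8 . \tag{11}$$

On the other hand, (10) shows that the degrees of $H$ are at most $4t\le2T$. Lemma 4.4, applied at both checkpoints with $\Delta=4t$, bounds the left side of (11) by $3rt/64+2rt/64<rt/8$. This is a contradiction. ∎

**Theorem 4.6 (Order of the excess).** *For all $T\ge32$,*

$$\frac{\ln T}{15000}-2\ \le\ \mathcal E(T)\ \le\ 2\ln(1+T)+6 .$$

*The lower bound is witnessed by a real matrix with at most $8T^4$ columns.*

*Proof.* Take a regular ordering and $K\le rT$. If $1/\lambda_K>T$, then $K-r/\lambda_K<0$. Otherwise (5) gives the upper bound.

For the lower bound, use Theorem 4.5 with $L=\lfloor\log_{32}T\rfloor$ and a prime $q$ between $2^{10L}$ and $2^{10L+1}$, and note that $4096\ln32<15000$. ∎

For the size $K$ of Theorem 4.5, take $\tau^2$ slightly below $\lambda_K$, or very large if $\lambda_K=\infty$. Then the ordering needs more than $r/\tau^2+Dr$ rows to reach $\tau$, and $1/\tau^2<32^L$ once $D\ge0$.

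For $L\ge8192$, no ordering satisfies (1) at all sizes. We have not optimized the constants, so this statement concerns extremely large $r$. The number of rows of $A^{(L,q)}$ is exponential in $\sqrt r$.

### 4.3. Greedy algorithm with restarts

A submatrix of maximal volume is NP-hard to find [4], but Lemma 4.1 makes it unnecessary. We run the greedy method and test regularity as we go. When the test fails, we shrink the current set to a better square submatrix and start again.

**Algorithm 1** (**rect_maxvol** with restarts)

*Input:* a matrix $A\in\mathbb C^{N\times r}$ of rank $r$.
*Output:* an initial part of a regular ordering, of any required length.

1. Let $S$ be the list of $r$ rows chosen by the column-pivoted QR factorization of $A^*$.
2. While $|S|<\min(N,11r)$:
   - Put $K=|S|$ and $\lambda=\lambda(S)$. Append to $S$ an unselected row with $\|C_i\|_2^2=\lambda$.
   - If $\lambda>4r/(K+1-r)$, repeatedly delete the selected row with the smallest current $\|C_i\|_2$, until $|S|=r$.
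3. Keep appending the unselected row with the largest $\|C_i\|_2$ for as long as more rows are wanted.

The list is never revised after step 2, and step 2 does not depend on the required length or tolerance.

**Theorem 4.7 (Complexity).** *In exact arithmetic, Algorithm 1 computes the first $K$ rows of a regular ordering in $O(Nr^2\log(r+1)+NrK)$ operations.*

*Proof.* The volume obtained in step 1 is at least $1/r!$ times the maximal one, see [4] or [5, Proposition 1]. A pass of step 2 that ends in a restart makes $s\le10r$ additions and $s$ deletions. By Lemma 4.1, it multiplies the squared volume of the starting submatrix by at least $e^{s/1000}$. Hence the sum of $s$ over all such passes is at most $2000\ln r!$.

The last pass makes at most $10r$ additions and verifies the inequalities of Definition 3. Its greedy continuation is therefore regular.

We store $G_S^{-1}$ and the $N$ numbers $\|C_j\|_2^2$. Their initialization costs $O(Nr^2)$, as does step 1. To add or delete row $i$, compute $p=G_S^{-1}A_i^*$ and apply the Sherman–Morrison formula:

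$$G_S^{-1}\leftarrow G_S^{-1}\mp\frac{pp^*}{1\pm A_ip},\qquad \|C_j\|_2^2\leftarrow\|C_j\|_2^2\mp\frac{|A_jp|^2}{1\pm A_ip}.$$

The upper signs correspond to an addition. Each update costs $O(Nr)$, and the claim follows. ∎

## 5. Applications

Estimates that depend only on the lengths of the coefficient rows now hold along one list. Let the rows of $A$ be ordered regularly, let $r\le K\le N$ and put $s=K+1-r$. In this section the selected block of $C$ is taken to be the identity, and $\|\cdot\|_C$ is the largest modulus of an entry.

**Volume.** Any $K$ rows are contained in $S_K$ together with at most $K$ further rows. By Lemma 2.1 and (4), their volume is at most

$$\Big(1+\frac{4K}{s}\Big)^{r/2}\operatorname{vol}(S_K).$$

For all $K\ge2r-1$ this factor is at most $3^r$. For **rect_maxvol** with a dominant start, the factor proved in [5, Proposition 2] is $\max(eK/r,\,r)^{r/2}$.

**Approximation by rows.** Let $Y=AV+F$. An unselected row of $Y-CY_{S_K}$ equals $F_i-C_iF_{S_K}$, and a selected row is zero. By the Cauchy–Schwarz inequality,

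$$\|Y-CY_{S_K}\|_C\le\sqrt{1+4r/s}\;\|F\|_2 .$$

**Largest entry of a low-rank matrix.** Let $Z=AV^T$, where $V$ also has $r$ independent columns and at least $K$ rows, ordered regularly. Let $\widehat Z$ be the leading $K\times K$ block of $Z$. Every coefficient row of either factor has $\ell_1$ norm at most $\sqrt{4Kr/s}$, so

$$\|Z\|_C\le\frac{4Kr}{s}\,\|\widehat Z\|_C .$$

This is a guarantee, at every size, for the search used experimentally in [1, section 5.1] when its rows and columns are chosen by Algorithm 1.

## 6. Related work

For one prescribed $K$, exchange algorithms that approach (1) are studied by Osinsky [5] and, under the name of volumetric spanners, by Bhaskara, Mahabadi and Vakilian [6]. Madan, Singh, Tantipongpipat and Xie [7] analyse exchange and greedy methods for optimal design. Exchanges do not produce nested sets as $K$ varies.

Backward deletion, due to de Hoog and Mattheij [2] and Avron and Boutsidis [8], does produce nested sets. Applied to an orthonormal basis of the column space, it gives (1) for the *average* of $\|C_i\|_2^2$ over the unselected rows, at every $K$. So nesting costs nothing for the average, while Theorem 4.5 shows that it has a cost for the maximum.

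Greedy addition goes back to Wynn [9] and Dykstra [10]. Its weighted versions were analysed by Khachiyan [11] and by Kumar and Yıldırım [12]. Woodruff and Yasuda [13] used such methods to obtain coefficients of bounded length from $O(r\log\log r)$ rows. With restarts, length 1 is reached within $5r-1$ rows, and the same list covers all smaller and larger sizes.

Several ingredients of our upper bound are classical.

- The trace estimate in Lemma 2.1 is the usual tool in the analysis of these design algorithms.
- Bounding a greedy increment by the geometric mean of the preceding ones is familiar from pivoted factorizations, see [14].
- Adding several rows and then deleting as many is the idea of Mitchell's excursions [15].
- The logarithm in Lemma 4.2 parallels the $O(\log k/k)$ rate of the Frank–Wolfe method with equal weights [16].

We know of no earlier result that bounds the largest coefficient row within a constant of (1) at all sizes, and of no earlier lower bound that separates nested from non-nested selection. The separation resembles Schmidt's theorem [17], by which a sequence in the unit interval has a logarithmic discrepancy that point sets of a fixed size avoid. The proofs are unrelated. Every row in Definition 4 is available in as many copies as can be used, so Theorem 4.5 also applies to sequential designs with repetitions and equal weights, under any selection rule.

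## 7. Conclusion and future work

One ordering of the rows matches the coefficient bound of dominant submatrices, at all sizes, within a factor of 2 in length. In the worst case over all ranks, serving all sizes up to $rT$ costs $\Theta(r\log T)$ additional rows, and **rect_maxvol** with restarts attains this order.

The best constant in (4) is larger than 1 and at most 4, and we do not know its value. Our lower bound uses sizes $K\le r^{5/4}$, so the behaviour of the excess for fixed $r$ and $K\to\infty$ also remains open.
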